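# A Short Proof for Accelerated Proximal Stochastic Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Shalev-Shwartz and Zhang on accelerated proximal stochastic dual coordinate ascent, with their algorithm, parameters and bounds. A single inequality for the Lagrangian yields the accelerated rate, validates both stopping conditions, and controls the warm start of the inner solver. The proof uses no estimate sequence and never compares one subproblem with the next. It also shows that the duality gap of the original problem converges at the accelerated rate.

## 1 Introduction

Regularized loss minimization asks for the minimizer $w^*\in\mathbb R^d$ of

$$P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda g(w).\tag{1}$$

The matrices $X_i\in\mathbb R^{d\times k}$ have norm at most $R$, the convex losses $\phi_i$ are $(1/\gamma)$-smooth, and the regularizer $g$ is $1$-strongly convex but possibly non-smooth. Ridge regression and regularized logistic regression are examples. Shalev-Shwartz and Zhang [1] showed how to solve (1) in time

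$$\tilde O\left(d\left(n+\min\left\{\frac{R^2}{\lambda\gamma},\sqrt{\frac{nR^2}{\lambda\gamma}}\right\}\right)\right).$$

Their method applies proximal stochastic dual coordinate ascent (Prox-SDCA) to a sequence of subproblems $P(w)+\frac\kappa2\|w-y\|^2$. The center $y$ moves with momentum, and each call starts from the dual solution of the preceding call. Their main theorem [1, Theorem 3] establishes correctness and bounds both the number and the cost of the calls. We prove it in full as Theorem 2 below. The table compares the two proofs.

| Task | Proof in [1] | This paper |
|---|---|---|
| Inexact proximal step | Quadratic lower bound, built from the exact minimizer and a subgradient there | One use of strong convexity, giving inequality (4) |
| Outer convergence | Estimate sequence and a recursion for its minimizers | Inequality (4) at one point |
| Warm start | Perturbation of the conjugate regularizer, and a bound on the motion of $y$ through three earlier iterates | The consequence of (4) that already validates the stopping test |
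| Length of a call | Ascent lemma, high-probability bound, restarts | Ascent lemma, Markov's inequality |

**Technical contribution:** Prox-SDCA certifies a small duality gap for the subproblem. The outer analysis of [1] immediately weakens this to small primal sub-optimality. We keep the dual variable. The quantity in the algorithm's second stopping condition then turns out to bound the duality gap of the *original* problem. Moreover, adding a proximal term can only raise the dual objective, wherever the term is centered. A dual point that is good for the original problem is therefore a good start for the next subproblem. The separate warm-start analysis disappears, because its work has already been done in proving correctness. To our knowledge this argument is new.

**Additional related work:** The outer loop is an inexact form of Güler's accelerated proximal point method [3]. Frostig et al. [4] and Lin et al. [5] isolated it, simplified its analysis, and extended it to other inner solvers. The primal form of (4) is derived in [4] through the exact proximal point and Young's inequality, and it slightly strengthens [1, Lemma 3].

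Replacing estimate sequences by a potential is standard [6, 7, 8]. Our Lemma 2 adapts that technique, and its comparison point appears in [9] and [10, Lemma 2.1]. Among these works, Kulunchakov and Mairal [9] is closest to ours. They also use strongly convex lower models of the subproblems, with a modified extrapolation step. Their warm-start bound for the usual extrapolation [9, Proposition 5] is a separate primal estimate involving three earlier iterates. The accelerated method of [4] restarts a primal solver at each new center, so it does not address the dual warm start. The distributed method of [11] does use a dual warm start, and its analysis keeps the estimate sequence and the separate warm-start lemma.

Our treatment of the inner loop is the argument of [1, 2] in Lagrangian notation. See [12] for a recent exposition with quadratic regularization. Single-loop methods also attain the accelerated rate [13, 14, 15], and Point-SAGA has a simple analysis when all summands are smooth and strongly convex [16]. Those results concern other algorithms and do not imply the theorem considered here.

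## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. A function $f$ is **$\sigma$-strongly convex** if, for all $s\in[0,1]$,

$$f((1-s)a+sb)\le(1-s)f(a)+sf(b)-\frac\sigma2s(1-s)\|a-b\|^2,$$

and likewise for other norms. If $f$ is also closed and proper, it has a unique minimizer $a^*$, and $f(a)\ge f(a^*)+\frac\sigma2\|a-a^*\|^2$.

The assumptions are those of [1, Theorem 3]:

- Each $\phi_i:\mathbb R^k\to\mathbb R$ is convex and $(1/\gamma)$-smooth with respect to an arbitrary norm, whose dual norm is $\|\cdot\|_D$.
- The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and $1$-strongly convex, and $\lambda>0$.
- For all $i$ and $a$ we have $\|X_ia\|\le R\|a\|_D$.

Let $\phi_i^*$ be the convex conjugate of $\phi_i$, and put

$$\ell_i(w,a)=-\phi_i^*(-a)-w^\top X_ia .$$

We use two textbook facts [6, Chapters 4 and 5]. First, $\ell_i(w,a)\le\phi_i(X_i^\top w)$, with equality at $a=-\nabla\phi_i(X_i^\top w)$. Second, $\phi_i^*$ is $\gamma$-strongly convex with respect to $\|\cdot\|_D$, so $\ell_i(w,\cdot)$ is $\gamma$-strongly concave in that norm.

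A dual point is a tuple $\alpha=(\alpha_1,\dots,\alpha_n)$ with every $\phi_i^*(-\alpha_i)$ finite. The **Lagrangian** and the **dual objective** are

$$L(w,\alpha)=\frac1n\sum_{i=1}^n\ell_i(w,\alpha_i)+\lambda g(w),\qquad D(\alpha)=\min_wL(w,\alpha).$$

Since $L(w,\alpha)\le P(w)$, we have $D(\alpha)\le P^*:=P(w^*)$.

Given $\kappa\ge0$, the **subproblem** with center $y$ is described by

$$P(w;y)=P(w)+\frac\kappa2\|w-y\|^2,\qquad L(w,\alpha;y)=L(w,\alpha)+\frac\kappa2\|w-y\|^2,$$

and $D(\alpha;y)=\min_wL(w,\alpha;y)$. The function $L(\cdot,\alpha;y)$ is $(\lambda+\kappa)$-strongly convex. The definitions give

$$L(w,\alpha;y)\le P(w;y)\qquad\text{and}\qquad D(\alpha;y)\ge D(\alpha).\tag{2}$$

The **gap** of a pair $(w,\alpha)$ in the subproblem is $P(w;y)-D(\alpha;y)$. It is nonnegative and jointly convex in $(w,\alpha)$. The primal and dual subproblem objectives of [1] are ours minus the constant $\frac\kappa2\|y\|^2$, which affects neither gaps nor iterates.

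## 3 Main Results

Section 3.1 recalls the inner solver and Section 3.2 the accelerated method. The main theorem is proved in Section 4, and the bound for the inner solver in the appendix.

### 3.1 Proximal Stochastic Dual Coordinate Ascent

Fix a center $y$ and set

$$\sigma=\lambda+\kappa,\qquad m=n+\left\lceil\frac{R^2}{\sigma\gamma}\right\rceil,\qquad s_0=\frac{\sigma n\gamma}{R^2+\sigma n\gamma}\ge\frac nm .$$

> **Procedure Prox-SDCA** (center $y$, tolerance $\tau>0$, initial dual point $\alpha$)
>
> Maintain $w=\operatorname{argmin}_zL(z,\alpha;y)$. In each step, draw $i$ uniformly and define
> $$q=-\nabla\phi_i(X_i^\top w)-\alpha_i,\qquad G_i=\phi_i(X_i^\top w)-\ell_i(w,\alpha_i),$$
> $$A(\Delta)=\ell_i(w,\alpha_i+\Delta)-\ell_i(w,\alpha_i)-\frac{\|X_i\Delta\|^2}{2\sigma n},$$
> $$B_r(s)=sG_i+\frac s2\Big(\gamma(1-s)-\frac{sr^2}{\sigma n}\Big)\|q\|_D^2 .$$
> Add to $\alpha_i$ one of the following vectors $\Delta$, or any vector giving a larger dual value.
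>
> - Option I: the maximizer of $A$.
> - Option II: $sq$, where $s\in[0,1]$ maximizes $A(sq)$.
> - Options III and IV: $sq$, where $s\in[0,1]$ maximizes $B_r(s)$. Here $r$ is the operator norm of $X_i$ in III, and $r=R$ in IV.
> - Option V: $s_0q$.
>
> After each *epoch* of $m$ steps, form a candidate pair. Either average the $m$ pairs $(w,\alpha)$ from which these steps began, or pick uniformly one of the $m$ pairs they produced. If the candidate's gap is at most $\tau$, return the candidate and its gap.

These are the five update rules and the two output rules of [1, Figure 1], with the default window. Options III and IV appear there in closed form.

As in [1], a step is charged $O(d)$ time. Initialization and each gap evaluation cost $O(dn)$, which is why we test once per epoch. An epoch thus costs $O(dm)$. Additional tests could only reduce the number of steps in a call.

**Theorem 1.** *Suppose that the initial dual point satisfies $\min_wP(w;y)-D(\alpha;y)\le K\tau$ for some $K\ge1$. Then the number $N$ of epochs satisfies*

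$$\Pr[N>2+\log K+x]\le e^{-x}\qquad\text{for all }x\ge0 .$$

*In particular, $\mathbb E N\le3+\log K$.*

If $R^2/(\lambda\gamma)\le10n$, then taking $\kappa=0$ already solves (1) in time $\tilde O(dn)$.

### 3.2 Acceleration

From now on assume $R^2/(\lambda\gamma)>10n$. The parameters of [1, Figure 2] are

$$\kappa=\frac{R^2}{\gamma n}-\lambda,\qquad\mu=\frac\lambda2,\qquad\rho=\mu+\kappa,\qquad\eta=\sqrt{\frac\mu\rho},\qquad\beta=\frac{1-\eta}{1+\eta}.$$

With this $\kappa$, an epoch has $m=2n$ steps. Writing $c=1+\eta^{-2}$, we have

$$c=1+\frac\rho\mu=\frac{2R^2}{\lambda\gamma n}>20,\qquad\Big(1-\frac1c\Big)(\lambda+\kappa)=\rho,\qquad\kappa=(1-\eta^2)\rho.\tag{3}$$

> **Procedure Accelerated Prox-SDCA** (accuracy $\epsilon$)
>
> Set $w_1=y_1=0$ and $\alpha^{(1)}=0$. Let
> $$\xi_t=(1-\eta/2)^{t-1}\,c\,\big(P(0)-D(0)\big),\qquad T=1+\frac2\eta\log\frac{\xi_1}\epsilon .$$
> For $t=2,3,\dots$:
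>
> - Let $(w_t,\alpha^{(t)},\epsilon_t)$ be the output of Prox-SDCA with center $y_{t-1}$, tolerance $\frac\eta{2c}\xi_{t-1}$ and initial point $\alpha^{(t-1)}$.
> - Let $y_t=w_t+\beta(w_t-w_{t-1})$.
> - Return $w_t$ if (i) $t\ge T$, or (ii) $c\,\epsilon_t+\frac{\rho\kappa}{2\mu}\|w_t-y_{t-1}\|^2\le\epsilon$.

As is implicit in [1], we take $0<\epsilon\le\xi_1<\infty$. For larger $\epsilon$, the point $0$ is already accurate enough.

**Theorem 2** ([1, Theorem 3]). *Accelerated Prox-SDCA has the following properties.*

- *Correctness: the returned point satisfies $P(w_t)-P(w^*)\le\epsilon$.*
- *Runtime: the number of outer iterations is at most*
$$T\le1+\sqrt{\frac{8R^2}{\lambda\gamma n}}\left(\log\frac{2R^2}{\lambda\gamma n}+\log\frac{P(0)-D(0)}\epsilon\right).$$
*Each makes one call to Prox-SDCA. Conditionally on the past, that call takes at most $3+3\log c$ epochs in expectation, and hence expected time $O\big(dn\log\frac{R^2}{\lambda\gamma n}\big)$.*

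The high-probability runtime stated in [1] also follows, with $\log(1/\delta)$ entering as a summand instead of a factor.

**Corollary 1.** *For $\delta\in(0,1)$, with probability at least $1-\delta$ the whole run takes at most $(4+3\log c)\,T+2\log(1/\delta)$ epochs, each of cost $O(dn)$.*

## 4 Proof of Theorem 2

Until Theorem 1 is invoked, the argument is deterministic. All it uses about the inner solver is that the returned gaps satisfy $c\,\epsilon_t\le\frac\eta2\xi_{t-1}$.

**Lemma 1.** *If $P(w;y)-D(\alpha;y)\le\varepsilon$, then for every $z$,*

$$P(w;y)+\frac\rho2\|z-w\|^2\le L(z,\alpha;y)+c\,\varepsilon.\tag{4}$$

*Consequently,*

$$P(w)-D(\alpha)\le c\,\varepsilon+\frac{\kappa^2}{2\mu}\|w-y\|^2.\tag{5}$$

*Proof.* The minimum $D(\alpha;y)$ of $L(\cdot,\alpha;y)$ is at most its value at $(1-\frac1c)w+\frac1cz$. Strong convexity, together with (2) and (3), therefore gives

$$P(w;y)-\varepsilon\le D(\alpha;y)\le\Big(1-\frac1c\Big)P(w;y)+\frac1cL(z,\alpha;y)-\frac\rho{2c}\|z-w\|^2 .$$

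Multiplying by $c$ proves (4). Expanding $\|z-y\|^2$ around $w$ and using $\rho-\kappa=\mu$ turns (4) into

$$P(w)-L(z,\alpha)-c\,\varepsilon\le\kappa(z-w)^\top(w-y)-\frac\mu2\|z-w\|^2 .$$

The right side is at most $\frac{\kappa^2}{2\mu}\|w-y\|^2$. Choosing $z$ to minimize $L(\cdot,\alpha)$ proves (5). ∎

We apply (4) at the point $z_t=(1-\eta)w_t+\eta w^*$, and use its left side as the potential. With $w_0=y_0=0$, define for $t\ge1$

$$E_t=P(w_t)-P^*+\frac\kappa2\|w_t-y_{t-1}\|^2+\frac\rho2\|z_{t-1}-w_t\|^2 .$$

**Lemma 2.** *For every $t\ge1$ we have $P(z_t;y_t)-P^*\le(1-\eta)E_t$ and $E_t\le\xi_t$.*

*Proof.* The momentum rule, which also holds at $t=1$, says that $(1+\eta)(y_t-w_t)=z_t-z_{t-1}$. Equivalently,

$$z_t-y_t=\frac1{1+\eta}(z_{t-1}-w_t)+\frac\eta{1+\eta}(z_t-w_t).$$

We have $z_t-w_t=\eta(w^*-w_t)$, $\kappa=(1-\eta^2)\rho$ and $\eta^2\rho=\mu$. Convexity of the squared norm therefore gives

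$$\frac\kappa2\|z_t-y_t\|^2\le(1-\eta)\Big(\frac\rho2\|z_{t-1}-w_t\|^2+\frac{\eta\mu}2\|w^*-w_t\|^2\Big).$$

Strong convexity of $P$ gives

$$P(z_t)-P^*\le(1-\eta)\Big(P(w_t)-P^*-\frac{\eta\lambda}2\|w^*-w_t\|^2\Big).$$

Since $\mu\le\lambda$, adding these two inequalities proves the first claim.

The second claim follows by induction. To start, $E_1=P(0)-P^*+\frac\mu2\|w^*\|^2\le\frac32(P(0)-P^*)\le\xi_1$. If $E_t\le\xi_t$, apply (4) to $(w_{t+1},\alpha^{(t+1)})$ with $y=y_t$ and $z=z_t$. Together with (2), this gives

$$E_{t+1}\le P(z_t;y_t)-P^*+c\,\epsilon_{t+1}\le(1-\eta)\xi_t+\frac\eta2\xi_t=\xi_{t+1}.\qquad∎$$

**Correctness.** Under stopping condition (i),

$$P(w_t)-P^*\le E_t\le\xi_t\le e^{-\eta(t-1)/2}\xi_1\le\epsilon.$$

Under condition (ii), inequality (5) and $\kappa\le\rho$ give $P(w_t)-P^*\le P(w_t)-D(\alpha^{(t)})\le\epsilon$.

**Runtime.** The loop starts at $t=2$, so condition (i) allows at most $\max\{1,\lceil T\rceil-1\}\le T$ iterations. The stated bound on $T$ follows from $1/\eta\le\sqrt c$ and (3).

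For $t\ge2$ we have $c\,\epsilon_t\le\frac\eta2\xi_{t-1}\le\xi_t$. Hence (5) and Lemma 2 yield

$$P(w_t)-D(\alpha^{(t)})\le\xi_t+\frac\kappa\mu E_t\le(c-1)\,\xi_t.\tag{6}$$

The final bound also holds for $t=1$, where the left side equals $\xi_1/c$. By (2), Lemma 2 and (6), the next call starts with dual sub-optimality

$$\min_wP(w;y_t)-D(\alpha^{(t)};y_t)\le\big(P(z_t;y_t)-P^*\big)+\big(P^*-D(\alpha^{(t)})\big)\le c\,\xi_t .$$

Its tolerance is $\frac\eta{2c}\xi_t$, so the ratio of the two is at most $2c^2/\eta\le c^3$. Theorem 1 with $K=c^3$ completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Let $Y_j$ be the amount by which the number of epochs in the $j$th call exceeds $2+3\log c$. Set $Y_j=0$ if there is no excess or no such call. By Theorem 1 with $K=c^3$,

$$\mathbb E\big[e^{Y_j/2}\mid\text{past}\big]\le1+\int_0^\infty\tfrac12e^{x/2}e^{-x}\,dx=2 .$$

There are at most $T$ calls, so $\mathbb E\exp(\frac12\sum_jY_j)\le2^T\le e^T$. By Markov's inequality, $\sum_jY_j\le2T+2\log(1/\delta)$ with probability at least $1-\delta$. ∎

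## 5 Discussion and Open Problems

The proof gives somewhat more than the theorem. By (6), the duality gap of the original problem decays at the accelerated rate, and stopping condition (ii) certifies that this gap is at most $\epsilon$.

It also treats all calls and both output rules alike. The warm-start lemma of [1] is proved for $t\ge4$, and it uses that the returned primal point minimizes the subproblem's Lagrangian at the returned dual point. An averaged pair need not have this property when $g$ is not quadratic. Section 4 does not require it.

Our argument leaves two questions from [1] unanswered.

**Open Problem 1.** Remark 1 of [1] reports good practical results with five passes per call. Does a constant number of passes preserve the accelerated rate of this algorithm?

**Open Problem 2.** Lemma 1 relies on the proximal term being Euclidean. Is there a comparably short argument for regularizers that are strongly convex in another norm?

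## Appendix A: Proof of the Iteration Bound for Prox-SDCA

The following is the ascent estimate of [1, 2]. We prove it so that Theorem 2 depends on no result of those papers.

**Lemma 3.** *If one step of Prox-SDCA leads from the pair $(w,\alpha)$ to the dual point $\alpha'$, then*

$$\mathbb E\,D(\alpha';y)-D(\alpha;y)\ge\frac1m\big(P(w;y)-D(\alpha;y)\big),$$

*where the expectation is over the index $i$.*

*Proof.* Since $w$ minimizes $L(\cdot,\alpha;y)$, we have $L(z,\alpha;y)\ge D(\alpha;y)+\frac\sigma2\|z-w\|^2$ for all $z$. Adding $\Delta$ to $\alpha_i$ changes only the $i$th term of $L$, so

$$n\big(L(z,\alpha';y)-D(\alpha;y)\big)\ge\ell_i(w,\alpha_i+\Delta)-\ell_i(w,\alpha_i)-(z-w)^\top X_i\Delta+\frac{\sigma n}2\|z-w\|^2 .$$

Minimizing both sides over $z$ gives $n\big(D(\alpha';y)-D(\alpha;y)\big)\ge A(\Delta)$.

Next, $\ell_i(w,\alpha_i+q)-\ell_i(w,\alpha_i)=G_i$. Strong concavity of $\ell_i(w,\cdot)$ thus gives $A(sq)\ge B_r(s)$ for $s\in[0,1]$ and either choice of $r$. Also $B_r(s_0)\ge s_0G_i$, because $r\le R$ and $\gamma(1-s_0)=s_0R^2/(\sigma n)$.

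It follows that every option achieves $A(\Delta)\ge s_0G_i$. Indeed, Options I, II and V have $A(\Delta)\ge A(s_0q)\ge B_R(s_0)$, while Options III and IV have $A(\Delta)\ge B_r(s)\ge B_r(s_0)$. The dual objective therefore rises by at least $s_0G_i/n\ge G_i/m$. Average over $i$, noting that

$$\frac1n\sum_iG_i=P(w)-L(w,\alpha)=P(w;y)-D(\alpha;y).\qquad∎$$

**Proof of Theorem 1.** Let the steps continue indefinitely, whatever the outcome of the tests. After $j$ steps, let $\Gamma_j$ be the gap of the current pair, and let $h_j$ be $\min_wP(w;y)$ minus the current dual value. Then $0\le h_j\le\Gamma_j$, and Lemma 3 gives

$$\frac1m\mathbb E\,\Gamma_j\le\mathbb E\,h_j-\mathbb E\,h_{j+1}.\tag{7}$$

Hence $\mathbb E\,h_j\le(1-1/m)^jh_0\le e^{-j/m}K\tau$.

The candidate of epoch $\nu$ is formed from $m$ consecutive pairs, the first of which has index $j_0\ge(\nu-1)m$. Its expected gap is at most $\frac1m\sum_{j=j_0}^{j_0+m-1}\mathbb E\,\Gamma_j$. This holds by convexity for the average, and with equality for the random choice. By (7), the sum telescopes to at most $\mathbb E\,h_{j_0}\le e^{1-\nu}K\tau$.

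If $N>\nu$, then this candidate's gap exceeds $\tau$. Markov's inequality thus gives $\Pr[N>\nu]\le Ke^{1-\nu}$. Taking $\nu=\lfloor2+\log K+x\rfloor$ proves the tail bound, and integrating over $x\ge0$ bounds $\mathbb EN$. ∎
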